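\documentclass[preprint,authoryear,11pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[left=2.5cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\zak}{\null\hfill$\Box$\par\medskip}

\begin{document}

\begin{frontmatter}
\title{A short proof of the validity of the portmanteau test for asymmetric power GARCH models with estimated power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Boubacar Ma\"{\i}nassara, Kadmiri and Saussereau showed that the squared residual autocovariances of an asymmetric power GARCH model with estimated power are asymptotically normal with a nonsingular covariance matrix. We give a short proof based on one deterministic inequality: the gradient of the log-volatility grows at most logarithmically with the past returns. This inequality provides the moments needed for the normal limit. Together with analytic continuation in a single innovation, it also gives the nonsingularity, with no counting of roots and no elimination of successive lags.
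\end{abstract}
\end{frontmatter}

\section{Introduction}

In the ARCH and GARCH models of \cite{Engle} and \cite{Bollerslev}, the volatility ignores the signs of past returns and is driven by their squares. The asymmetric power GARCH (APGARCH) model of \cite{DGE} removes both restrictions. With $x^+=\max(x,0)$ and $x^-=\min(x,0)$, the APGARCH$(p,q)$ equations read
\begin{equation}\label{model}
\varepsilon_t=\zeta_t\eta_t,\qquad
\zeta_t^\delta=\omega_0+\sum_{i=1}^q\left\{\alpha_{0i}^+(\varepsilon_{t-i}^+)^\delta+\alpha_{0i}^-(-\varepsilon_{t-i}^-)^\delta\right\}+\sum_{j=1}^p\beta_{0j}\zeta_{t-j}^\delta,
\end{equation}
where $\omega_0$ and $\delta$ are positive and the other coefficients are nonnegative. The innovations satisfy

\medskip
\textbf{A0:} the variables $\eta_t$ are independent and identically distributed (iid), and $\kappa_\eta:=\E\eta_t^4<\infty$.
\medskip

A fitted model is commonly checked by a portmanteau test in the tradition of \cite{BP} and \cite{LB}. For volatility models, \cite{LM} applied such a test to the squared residuals, and \cite{BHKa} gave its theory for GARCH$(p,q)$ processes. \cite{CF} treated model \eqref{model} with $\delta$ known. The case where $\delta$ is estimated, which is our subject, is due to \cite{BKS}. The same authors later considered multivariate models \citep{BKSm}.

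A chi-squared limit requires the asymptotic covariance matrix $D$ of the autocovariances to be invertible, and this is the delicate point. \cite{CF} reduce it to excluding a linear relation between the lagged squared innovations and the gradient of the log-volatility. They exclude it when $\eta_t$ takes at least three values of one sign. For unknown $\delta$, \cite{BKS} expand the relation in $\eta_{t-1}$, invoke a bound on the number of roots of an equation mixing powers and logarithms, and then iterate over the lags. This is the purpose of their assumption

\medskip
\textbf{A1:} there are at least eleven points of the same sign in the support of $\eta_t$.
\medskip

\noindent A condition of the same kind appears in \cite{BKSm}. For the normal limit, \cite{BKS} import from \cite{HZ} a series of estimates on initial values, derivatives and ratios of volatilities, together with an expansion of the estimator.

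We keep the reduction of \cite{CF}, but we never expand the relation. Regard one past innovation as a variable $x>0$. The relation is analytic in $x$. The theorem already assumes that $\eta_t$ has a positive density near zero, so the relation holds for small $x$, and hence for all $x>0$. As $x\to\infty$, one side is a multiple of $x^2$ plus a constant, while the other is $\mathrm{O}(\log x)$. The multiple must therefore vanish, and the argument is the same at every lag. The logarithmic bound used here (Lemma~\ref{logbound}) also replaces the imported estimates. From estimation theory we need only the basic facts of Proposition~\ref{known}.

The tools themselves are classical. The ARCH$(\infty)$ expansion and the use of a small moment of the returns follow \cite{BHKb} and \cite{FZ}, where derivatives of the log-volatility are bounded term by term. Our substitute for those computations is the logarithmic change of variables of geometric programming \citep{BV}, combined with the moment formulas for exponential families. Limits at infinity are a familiar device in identifiability proofs; see for instance \cite{NL}. We have not found these tools combined in this way in earlier work.

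Section~\ref{estimation} describes the estimator and the results that we quote. Section~\ref{test} states the two theorems of \cite{BKS}, and Section~\ref{proofs} proves them. The statistic is unchanged, so we refer to that paper for simulations and applications.

\section{Quasi-maximum likelihood estimation with unknown power}\label{estimation}

Put $N=2q+p+2$. A generic parameter is $\vartheta=(\theta',\tau)'$, with $\theta=(\omega,\alpha_1^+,\dots,\alpha_q^+,\alpha_1^-,\dots,\alpha_q^-,\beta_1,\dots,\beta_p)'$. It ranges over a set $\Delta\subseteq\,]0,\infty[\,\times[0,\infty[^{2q+p}\times\,]0,\infty[$, and the true value is $\vartheta_0=(\theta_0',\delta)'$. Write
\[
\mathcal A^\pm_\vartheta(z)=\sum_{i=1}^q\alpha_i^\pm z^i,\qquad \mathcal B_\vartheta(z)=1-\sum_{j=1}^p\beta_jz^j .
\]
Let $H_t(\vartheta)=\zeta_t^\tau(\vartheta)$ denote the stationary non-anticipative solution of
\begin{equation}\label{rec}
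H_t(\vartheta)=\omega+\sum_{i=1}^q\left\{\alpha_i^+(\varepsilon_{t-i}^+)^\tau+\alpha_i^-(-\varepsilon_{t-i}^-)^\tau\right\}+\sum_{j=1}^p\beta_jH_{t-j}(\vartheta),
\end{equation}
so that $\zeta_t(\vartheta_0)=\zeta_t$. Its observable version $\tilde H_t(\vartheta)=\tilde\zeta_t^\tau(\vartheta)$ is obtained by running \eqref{rec} for $t\geq1$ from initial values for $\varepsilon_0,\dots,\varepsilon_{1-q}$ and $\tilde H_0,\dots,\tilde H_{1-p}$. The latter are nonnegative and continuously differentiable in $\vartheta$, for example constant. Set
\[
g_t(\vartheta)=\log\zeta_t^2(\vartheta)=\frac2\tau\log H_t(\vartheta),\qquad
d_t(\vartheta)=\frac{\partial g_t(\vartheta)}{\partial\vartheta},\qquad
s_t(\vartheta)=\varepsilon_t^2e^{-g_t(\vartheta)}-1,
\]
and define $\tilde g_t,\tilde d_t,\tilde s_t$ from $\tilde H_t$ in the same way for $t\ge1$. We put $\tilde s_t=0$ for $t\leq0$. The quasi-maximum likelihood estimator (QMLE) $\hat\vartheta_n$ is a measurable minimizer over $\Delta$ of
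\begin{equation}\label{QMLE}
\frac1n\sum_{t=1}^n\left\{\varepsilon_t^2e^{-\tilde g_t(\vartheta)}+\tilde g_t(\vartheta)\right\}.
\end{equation}
The remaining assumptions are those of \cite{BKS}, with their numbering.

\medskip
\textbf{A2:} the set $\Delta$ is compact and contains $\vartheta_0$.

\textbf{A3:} $\sum_j\beta_j<1$ throughout $\Delta$, and the strict stationarity condition holds: the iid companion matrices of \eqref{model} have a negative top Lyapunov exponent.

\textbf{A4:} when $p>0$, no root of $\mathcal B_{\vartheta_0}$ is shared with $\mathcal A^+_{\vartheta_0}$ and $\mathcal A^-_{\vartheta_0}$; in addition, $\mathcal A^+_{\vartheta_0}(1)+\mathcal A^-_{\vartheta_0}(1)\neq0$ and $\alpha_{0q}^++\alpha_{0q}^-+\beta_{0p}\neq0$.

\textbf{A5:} $\E\eta_t^2=1$, and the law of $\eta_t$ has a positive density near zero.

\textbf{A6:} $\vartheta_0$ is an interior point of $\Delta$.
\medskip

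Assumption \textbf{A1} follows from \textbf{A5} and will not appear again. \cite{BKS} state \textbf{A0} with a moment of unspecified order and use it with order four, without which $D$ is undefined. The companion matrices in \textbf{A3} are displayed in their appendix; we use the Lyapunov condition only through the following result.

\begin{propo}[\citealp{HZ}]\label{known}
Assume \textbf{A0} and \textbf{A2}--\textbf{A6}. Model \eqref{model} has a unique strictly stationary non-anticipative solution. This solution is ergodic, and $\E|\varepsilon_t|^\nu<\infty$ for some $\nu>0$. Moreover $\hat\vartheta_n\to\vartheta_0$ almost surely, and the matrix $J=\E[d_t(\vartheta_0)d_t(\vartheta_0)']$ is invertible.
\end{propo}

From now on, an omitted argument means $\vartheta=\vartheta_0$. In particular $s_t=\eta_t^2-1$.

\section{Portmanteau test}\label{test}

Fix $m\geq1$. With the residuals $\hat\eta_t=\varepsilon_t/\tilde\zeta_t(\hat\vartheta_n)$, define
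\[
\hat r_h=\frac1n\sum_{t=h+1}^n(\hat\eta_t^2-1)(\hat\eta_{t-h}^2-1),\qquad \hat{\mathbf r}_m=(\hat r_1,\dots,\hat r_m)'.
\]
Let $S_t(\vartheta)=(s_{t-1}(\vartheta),\dots,s_{t-m}(\vartheta))'$, let $\tilde S_t(\vartheta)$ be its observable version, and put $C_m=-\E[S_td_t']$.

\begin{thm}\label{main}
Let $(\varepsilon_t)$ be the stationary non-anticipative solution of \eqref{model}, and assume \textbf{A0} and \textbf{A2}--\textbf{A6}. Then, as $n\to\infty$,
\[
\sqrt n\,\hat{\mathbf r}_m\overset{\mathcal L}{\longrightarrow}\mathcal N(0,D),\qquad
D=(\kappa_\eta-1)^2I_m-(\kappa_\eta-1)C_mJ^{-1}C_m',
\]
and $D$ is nonsingular.
\end{thm}

The proof is in Section~\ref{proofmain}. To obtain a test, let $\hat D$ be given by the formula for $D$ with $\kappa_\eta$, $J$ and $C_m$ replaced by
\[
\hat\kappa_\eta=\frac1n\sum_{t=1}^n\hat\eta_t^4,\qquad
\hat J=\frac1n\sum_{t=1}^n\tilde d_t(\hat\vartheta_n)\tilde d_t(\hat\vartheta_n)',\qquad
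\hat C_m=-\frac1n\sum_{t=1}^n\tilde S_t(\hat\vartheta_n)\tilde d_t(\hat\vartheta_n)'.
\]

\begin{thm}\label{chi}
In the setting of Theorem~\ref{main}, $\hat D\to D$ almost surely and
\[
n\,\hat{\mathbf r}_m'\hat D^{-1}\hat{\mathbf r}_m\overset{\mathcal L}{\longrightarrow}\chi^2_m .
\]
The same limit holds with any weakly consistent estimator of $D$.
\end{thm}

The proof is in Section~\ref{proofchi}. Rejecting the model when the statistic exceeds the $(1-\alpha)$-quantile of $\chi_m^2$ thus gives a test of asymptotic level $\alpha$.

\section{Appendix: Proofs}\label{proofs}

Throughout, $K$ is a nonrandom positive constant that may change from line to line, and $\partial$ denotes differentiation in $\vartheta$.

\subsection{Two technical lemmas}

Let $\cU$ be a closed ball centred at $\vartheta_0$ inside the interior of $\Delta$, and let $\cV$ be the concentric closed ball of half the radius. All coordinates of $\vartheta$ are bounded away from zero on $\cU$. By \textbf{A3}, we can fix $\rho\in\,]0,1[$ such that $b:=\max_{\cU}\sum_j\beta_j\rho^{-j}<1$. Solving \eqref{rec} gives
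\begin{equation}\label{series}
H_t(\vartheta)=c_0(\theta)+\sum_{k\geq1}\left\{c_k^+(\theta)(\varepsilon_{t-k}^+)^\tau+c_k^-(\theta)(-\varepsilon_{t-k}^-)^\tau\right\},
\end{equation}
where $c_0=\omega/\mathcal B_\vartheta(1)$ and $\sum_kc_k^\pm z^k=\mathcal A_\vartheta^\pm(z)/\mathcal B_\vartheta(z)$. Since $1/\mathcal B_\vartheta(z)=\sum_{l\geq0}(\sum_j\beta_jz^j)^l$, each coefficient is a sum of monomials in $\theta$, all with a plus sign. Taking $z=1/\rho$ shows that $c_k^\pm\leq K\rho^k$ on $\cU$. Hence, with $\bar\tau=\max_{\cU}\tau$,
\begin{equation}\label{W}
K^{-1}\leq H_t(\vartheta)\leq KW_t\quad\text{on }\cU,\qquad\text{where}\quad W_t=e+\sum_{k\geq1}\rho^k|\varepsilon_{t-k}|^{\bar\tau}.
\end{equation}

The first lemma is deterministic. In it, $H_t$ is defined by \eqref{series} from an arbitrary sequence of past returns.

\begin{lem}\label{logbound}
For every real sequence $(\varepsilon_{t-k})_{k\geq1}$ with $W_t<\infty$, the function $g_t$ is smooth on $\cV$, and there
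\[
|g_t(\vartheta)|+\|d_t(\vartheta)\|\leq K\log W_t,\qquad \|\partial d_t(\vartheta)\|\leq K\log^2W_t .
\]
The constant $K$ does not depend on the sequence.
\end{lem}

\noindent\textbf{Proof.}
Use the coordinates $\phi=(\log\theta_1,\dots,\log\theta_{N-1},\tau)'$. A monomial in $\theta$, alone or multiplied by $|\varepsilon|^\tau$ with $\varepsilon\neq0$, is the exponential of a linear form in $\phi$. So \eqref{series} becomes
\[
H(\phi)=\sum_i\exp(v_i'\phi)
\]
for a countable family of vectors $v_i\in\mathbb R^N$, repetitions being allowed. This is a Laplace transform, finite on $\cU$, so it is smooth in the interior of $\cU$ and can be differentiated termwise there. The gradient and Hessian of $\log H$ in $\phi$ are therefore the mean and covariance of the $v_i$ under the probability weights $w_i=\exp(v_i'\phi)/H(\phi)$.

Choose $\xi>0$ so small that, for all $\sigma\in\{-1,1\}^N$, the shift $\phi\mapsto\phi+\xi\sigma$ sends $\cV$ into $\cU$. Since $\|v\|\leq\max_\sigma\sigma'v$, \eqref{W} gives, on $\cV$,
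\[
\sum_iw_ie^{\xi\|v_i\|}\leq\sum_\sigma\frac{H(\phi+\xi\sigma)}{H(\phi)}\leq KW_t .
\]
The function $y\mapsto\log^2(e+y)$ is concave on $[0,\infty[$, so Jensen's inequality yields
\[
\xi^2\sum_iw_i\|v_i\|^2\leq\log^2(e+KW_t).
\]
Thus the gradient of $\log H$ is bounded by $K\log W_t$ and its Hessian by $K\log^2W_t$. Also $|\log H|\leq K\log W_t$ by \eqref{W}. Multiplying by $2/\tau$ and returning to the coordinates $\vartheta$ only changes $K$, because $\log W_t\geq1$.\zak

The score and the statistics of Section~\ref{test} are all built from sample second moments of the observable version $\tilde X_t$ of
\[
X_t(\vartheta)=\left(1,\ s_t(\vartheta),\ S_t(\vartheta)',\ d_t(\vartheta)'\right)'.
\]
One expansion therefore covers them all.

\begin{lem}\label{expansion}
Let $f_t$ be a product of two coordinates of $X_t$, and $\tilde f_t$ the corresponding product for $\tilde X_t$. Then $f_t(\vartheta_0)$ and $\partial f_t(\vartheta_0)$ are integrable and, almost surely,
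\[
\frac1n\sum_{t=1}^n\tilde f_t(\hat\vartheta_n)=\frac1n\sum_{t=1}^nf_t(\vartheta_0)+\left\{\E\,\partial f_t(\vartheta_0)+\mathrm o(1)\right\}'(\hat\vartheta_n-\vartheta_0)+\mathrm O(1/n).
\]
\end{lem}

\noindent\textbf{Proof.}
\emph{Moments.} For $a=\min(1,\nu/\bar\tau)$, subadditivity of $y\mapsto y^a$ gives $\E W_t^a<\infty$. In particular $\log W_t$ has moments of all orders. By Lemma~\ref{logbound}, on $\cV$,
\[
0\leq1+s_t(\vartheta)=\eta_t^2e^{g_t(\vartheta_0)-g_t(\vartheta)}\leq\eta_t^2\,W_t^{K\|\vartheta-\vartheta_0\|},\qquad
\partial s_t(\vartheta)=-\{1+s_t(\vartheta)\}d_t(\vartheta).
\]
Shrink $\cV$ until this exponent is at most $a/4$. Since $\eta_t$ is independent of $W_t$ and $\kappa_\eta<\infty$, the stationary sequence
\[
M_t=\sup_{\cV}\left(\|X_t\|+\|\partial X_t\|\right)
\]
is square integrable. Hence $\sup_{\cV}(|f_t|+\|\partial f_t\|)\leq KM_t^2$ is integrable. By the Borel--Cantelli lemma, $M_t$ and $\log W_t$ are almost surely $\mathrm O(t)$.

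\emph{Initial values.} In this paragraph the bounds hold almost surely and uniformly on $\cV$. For $t>q$, the difference $R_t=\tilde H_t-H_t$ satisfies
\[
R_t=\sum_j\beta_jR_{t-j},\qquad \partial R_t=\sum_j\beta_j\,\partial R_{t-j}+\sum_jR_{t-j}\,\partial\beta_j .
\]
Because $\sum_j\beta_j\rho^{-j}\leq b<1$, induction shows that $\rho^{-t}R_t$ is bounded, and then that $\rho^{-t}\partial R_t$ is bounded. Now
\[
\tilde g_t-g_t=\frac2\tau\log\left(1+\frac{R_t}{H_t}\right),\qquad \tilde s_t-s_t=(1+s_t)\left(e^{g_t-\tilde g_t}-1\right),
\]
as functions of $\vartheta$. Here $1/H_t\leq K$, and $\partial(1/H_t)=-\partial(\tau g_t/2)/H_t=\mathrm O(t)$ by Lemma~\ref{logbound}. Thus $\tilde g_t-g_t=\mathrm O(\rho^t)$ and $\tilde X_t-X_t=\mathrm O(t\rho^t)$. It follows that $\tilde f_t-f_t=\mathrm O(t^2\rho^t)$, which is summable. Since $\hat\vartheta_n\in\cV$ eventually, replacing $\tilde f_t$ by $f_t$ in the average costs $\mathrm O(1/n)$.

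\emph{Linearization.} By the mean value theorem, it remains to show that $n^{-1}\sum_t\partial f_t(\vartheta_n^*)\to\E\,\partial f_t(\vartheta_0)$ whenever $\vartheta_n^*\to\vartheta_0$. For each small rational $r>0$, the ergodic theorem bounds the upper limit of the error by
\[
\E\sup_{\|\vartheta-\vartheta_0\|\leq r}\|\partial f_t(\vartheta)-\partial f_t(\vartheta_0)\|.
\]
This tends to zero with $r$, by dominated convergence.\zak

\subsection{Proof of Theorem~\ref{main}}\label{proofmain}

\noindent\textbf{$(i)$ Asymptotic normality.}
Let $z_t(\vartheta)$ be either $d_t(\vartheta)$ or $S_t(\vartheta)$. Both $z_t$ and its derivative depend only on $(\eta_u)_{u<t}$. Hence, at $\vartheta_0$,
\[
\E\frac{\partial(s_tz_t)}{\partial\vartheta'}=\E\left[-\eta_t^2z_td_t'+s_t\frac{\partial z_t}{\partial\vartheta'}\right]=-\E[z_td_t'],
\]
which equals $-J$ in the first case and $C_m$ in the second. The gradient of \eqref{QMLE} is $-n^{-1}\sum_t\tilde s_t(\vartheta)\tilde d_t(\vartheta)$, and it vanishes at $\hat\vartheta_n$ for large $n$ by \textbf{A6}. Also $\hat{\mathbf r}_m=n^{-1}\sum_t\tilde s_t(\hat\vartheta_n)\tilde S_t(\hat\vartheta_n)$. Lemma~\ref{expansion} thus gives
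\begin{align*}
0&=\frac1{\sqrt n}\sum_{t=1}^ns_td_t-\{J+\mathrm o(1)\}\sqrt n(\hat\vartheta_n-\vartheta_0)+\mathrm o(1),\\
\sqrt n\,\hat{\mathbf r}_m&=\frac1{\sqrt n}\sum_{t=1}^ns_tS_t+\{C_m+\mathrm o(1)\}\sqrt n(\hat\vartheta_n-\vartheta_0)+\mathrm o(1).
\end{align*}
The sequences $(s_td_t)$ and $(s_tS_t)$ are stationary, ergodic, square integrable martingale differences, so both normalized sums are bounded in probability. Solving the first equation and substituting in the second, we obtain
\[
\sqrt n\,\hat{\mathbf r}_m=\frac1{\sqrt n}\sum_{t=1}^ns_tV_t+\mathrm o_{\mathbb P}(1),\qquad V_t=S_t+C_mJ^{-1}d_t .
\]
By the central limit theorem for such martingale differences \citep{Billingsley}, the limit law is centred normal with covariance $(\kappa_\eta-1)\E[V_tV_t']$. Since $\E[S_tS_t']=(\kappa_\eta-1)I_m$, $\E[S_td_t']=-C_m$ and $\E[d_td_t']=J$, this covariance is $D$.

\medskip
\noindent\textbf{$(ii)$ Nonsingularity of $D$.}
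By \textbf{A5}, $\kappa_\eta>1$. So if $\lambda'D\lambda=0$, then $\lambda'V_t=0$ almost surely. With $\mu=-J^{-1}C_m'\lambda$, this reads
\begin{equation}\label{relation}
\sum_{h=1}^m\lambda_h(\eta_{t-h}^2-1)-\mu'd_t=0\quad\text{a.s.}
\end{equation}
Fix any $k\in\{1,\dots,m\}$; we show that $\lambda_k=0$. Freeze all the innovations other than $\eta_{t-k}$, and set $\eta_{t-k}=x>0$. The returns before time $t-k$ do not depend on $x$, and neither does $\zeta_{t-k}$. Compute the later returns from \eqref{model}, and $d_t$ from \eqref{series}. The left side of \eqref{relation} becomes a function $F(x)$, defined on $]0,\infty[$ for almost every choice of the frozen innovations. By independence, Fubini's theorem and \textbf{A5}, we can make this choice so that $F$ vanishes Lebesgue-almost everywhere on some interval $]0,x_0[$.

Equation \eqref{model} is linear in the variables $\zeta_u^\delta$, with nonnegative coefficients, and $x$ enters only through $\varepsilon_{t-k}^\delta=\zeta_{t-k}^\delta x^\delta$. Therefore
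\[
\varepsilon_{t-k}=\zeta_{t-k}\,x,\qquad \varepsilon_u=\eta_u(A_u+B_ux^\delta)^{1/\delta}\quad(t-k<u<t),
\]
with constants $A_u>0$ and $B_u\geq0$. This has two consequences.

First, each of these $k$ returns is either identically zero, or analytic and of constant sign on $]0,\infty[$. By \eqref{series}, $H_t$ and $\partial H_t$ at $\vartheta_0$ are affine combinations of the corresponding functions $|\varepsilon_u|^\delta$ and $|\varepsilon_u|^\delta\log|\varepsilon_u|$, the zero returns being omitted. As $H_t>0$, it follows that $d_t$, and hence $F$, is real analytic on $]0,\infty[$. Thus $F(x)=0$ for \emph{all} $x>0$.

Second, these returns are $\mathrm O(x)$ as $x\to\infty$, so $W_t=\mathrm O(x^{\bar\tau})$. Lemma~\ref{logbound} gives $d_t=\mathrm O(\log x)$, whence
\[
0=F(x)=\lambda_kx^2+\mathrm O(\log x)\qquad(x\to\infty).
\]
So $\lambda_k=0$. Since $k$ was arbitrary, $\lambda=0$ and $D$ is positive definite.\zak

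\subsection{Proof of Theorem~\ref{chi}}\label{proofchi}

The entries of $\hat J$ and $\hat C_m$ are, up to sign, averages of the kind treated in Lemma~\ref{expansion}. Since $\hat\eta_t^4=\{1+\tilde s_t(\hat\vartheta_n)\}^2$, the estimator $\hat\kappa_\eta$ is a linear combination of such averages. That lemma, the consistency of $\hat\vartheta_n$ and the ergodic theorem show that $(\hat\kappa_\eta,\hat J,\hat C_m)\to(\kappa_\eta,J,C_m)$ almost surely. Hence $\hat D\to D$ almost surely. For this or any other weakly consistent estimator of $D$, Theorem~\ref{main} and Slutsky's lemma give the $\chi^2_m$ limit.\zak

\end{document}
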